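# The Exact Integrability Exponent for Continuous Quadratic Programs with a Nonlocal Term

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Continuous programs with nonlinear objectives were studied by Hanson [7] and Grinold [4], and Murakami [13] approached the quadratic case through duality in paired spaces. His abstract theorems admit a general symmetric positive semidefinite transformation $M$. In his application ([13], Theorem 3), however, $M$ is multiplication by a matrix $D(t)$. He solves the programs in $L^2$ and then asserts that the solutions may be taken bounded. We determine how far this conclusion extends when $D(t)$ is uniformly positive definite and a nonlocal term is added.

Let $L^r_n=L^r([0,T];\mathbb R^n)$, with the Euclidean norm $|\cdot|$ on $\mathbb R^n$, and let $(\ ,\ )$ be the pairing of $L^2$. Inequalities between functions hold coordinatewise and almost everywhere. A function $x$ is in *weak $L^p$* if $|\{|x|>s\}|\le Cs^{-p}$ for some $C$ and all $s>0$. Throughout, $M=D+H$, where:

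**(H.1)** *$D(t)$ is a bounded measurable symmetric matrix, and $\xi\cdot D(t)\xi\ge\lambda|\xi|^2$ for a constant $\lambda>0$.*

**(H.2)** *$H$ is a bounded symmetric positive semidefinite operator on $L^2_n$, and $\|Hx\|_\infty\le N\|x\|_\infty$ for all bounded $x$.*

Every symmetric coercive operator that is bounded on $L^2_n$ and on $L^\infty_n$ has this form, with $D=\lambda I$. Put $\nu=N/\lambda$ and
$$\mu_r=\max_{0\le\tau\le1}\frac{\tau-\tau^{r-1}}{1+\tau^r}\qquad(r\ge2).$$
The function $r\mapsto\mu_r$ is continuous and increases strictly from $0$ towards $1$. Hence, for $\nu>1$, there is a unique $p=p(\nu)>2$ with
$$\nu\,\mu_p^2=1 .$$

For the constraints of [13], under its positivity conditions (recalled in § 3), we prove the following.

* If $\nu<1$, the primal and dual solutions are bounded.
* If $\nu=1$, they lie in every $L^r$ with $r<\infty$ but may be unbounded. Restricting both programs to bounded functions creates no duality gap.
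* If $\nu>1$, they lie in weak $L^{p(\nu)}$. For every such $\nu$ there is a program whose solution is not in $L^{p(\nu)}$, and whose dual has a positive gap when restricted to $L^{p(\nu)}$.

That some exponent above $2$ is available is a phenomenon of the kind found by Meyers [11], and interpolation proves it. For $D=\lambda I$, the Riesz–Thorin theorem applied to $I-\varepsilon M$, as in Gröger [5], gives the range $1-2/r<1/\nu$. The exact range is much larger. For $\nu=8$ interpolation gives $r<16/7$, while $p(8)=4$. Moreover
$$\mu_r=\max_{s\ge0}\frac{\sinh((1-2/r)s)}{\cosh s},\qquad\text{so that}\qquad p(\nu)-2\sim\frac{2}{\gamma\sqrt\nu}\quad(\nu\to\infty),$$
where $\gamma=\max_{s\ge0}s/\cosh s=0.6627\ldots$. A similar square root governs the decay of inverses of band matrices [3], and a sharp weak-type endpoint is known for planar quasiconformal maps [1]. The regularity results for nonlocal equations and obstacle problems in [2], [8], [14] concern non-negative kernels acting on differences $x(t)-x(s)$, a structure not assumed here. We know of no earlier determination of the exponent under (H.1) and (H.2).

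Testing with truncated powers is Moser's method [12]. The reduction of an $L^p$ inequality to two points is familiar for symmetric contraction semigroups [9], [6], and $\mu_r$ occurs in the study of the numerical index of $L^r$ [10]. Our main additional step is Lemma 2, which uses positive semidefiniteness twice and retains a positive remainder at the critical exponent.

## § 2. Integrability theorems

Fix $r>2$. For $\xi\ge0$ put
$$\varphi(\xi)=\xi\min(\xi,1)^{r-2},\qquad \psi(\xi)=\begin{cases}\xi^{r/2}&(\xi\le1),\\ 2\sqrt\xi-1&(\xi\ge1).\end{cases}$$
Note that $\psi(\xi)^2\le\xi\varphi(\xi)$, with strict inequality for $\xi>1$.

**LEMMA 1.** *For all $\xi,\eta\ge0$,*
$$\bigl|\sqrt{\eta\varphi(\xi)}-\sqrt{\xi\varphi(\eta)}\bigr|\le\mu_r\bigl(\psi(\xi)+\psi(\eta)\bigr).$$

**PROOF.** We may suppose that $\eta\le\xi$ and $\xi>0$. If $\xi\le1$, divide by $\xi^{r/2}$ and use the definition of $\mu_r$ with $\tau=\sqrt{\eta/\xi}$. If $\eta\ge1$, the left side is zero. If $\eta\le1\le\xi$, the left side is
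$$\sqrt\xi\,\bigl(\eta^{1/2}-\eta^{(r-1)/2}\bigr)\le\mu_r\sqrt\xi\,(1+\eta^{r/2})\le\mu_r\bigl(2\sqrt\xi-1+\eta^{r/2}\bigr).$$
The last step holds because $(\sqrt\xi-1)(1-\eta^{r/2})\ge0$. ∎

**LEMMA 2.** *Let $v\in L^2_n$ and $\omega=\min(|v|,1)^{r-2}$. Then*
$$(\omega v,Hv)\ge-N\mu_r^2\int_0^T\psi(|v|)^2\,dt .$$

**PROOF.** Both $\omega v$ and $\psi(|v|)$ are continuous functions of the vector $v$, of at most linear growth. Hence both sides are continuous on $L^2_n$, and it suffices to treat simple functions. Write $v=\sum_i\xi_ie_i1_{F_i}$, where the $F_i$ form a finite partition of $[0,T]$, $\xi_i\ge0$ and $|e_i|=1$.

The matrix $h_{ij}=(e_i1_{F_i},H(e_j1_{F_j}))$ is symmetric and positive semidefinite. Applying (H.2) to $\sum_j\operatorname{sgn}(h_{ij})e_j1_{F_j}$ gives
$$\sum_j|h_{ij}|\le N|F_i|. \tag{1}$$
Put
$$\zeta_i=\sqrt{\xi_i\varphi(\xi_i)},\qquad \chi_i=\mu_r\psi(\xi_i),\qquad d_{ij}=\sqrt{\xi_j\varphi(\xi_i)}-\sqrt{\xi_i\varphi(\xi_j)}.$$
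Then
$$\tfrac12\bigl(\xi_j\varphi(\xi_i)+\xi_i\varphi(\xi_j)\bigr)=\zeta_i\zeta_j+\chi_i\chi_j+\varepsilon_{ij},\qquad \varepsilon_{ij}=\tfrac12d_{ij}^2-\chi_i\chi_j .$$
By Lemma 1, $0\le d_{ij}^2\le(\chi_i+\chi_j)^2$, and therefore $|\varepsilon_{ij}|\le\frac12(\chi_i^2+\chi_j^2)$. Now
$$(\omega v,Hv)=\sum h_{ij}\zeta_i\zeta_j+\sum h_{ij}\chi_i\chi_j+\sum h_{ij}\varepsilon_{ij}.$$
The first two sums are non-negative. By (1) and symmetry, the third is at least $-N\sum_i|F_i|\chi_i^2$. ∎

**THEOREM 1.** *Assume* (H.1) *and* (H.2). *Let $v\in L^2_n$ satisfy $v(t)\cdot(Mv)(t)\le b(t)|v(t)|$ a.e., where $b\ge0$.*

(i) *If $r>2$, $\nu\mu_r^2<1$ and $b\in L^r$, then*
$$\|v\|_r\le\frac{\|b\|_r}{\lambda-N\mu_r^2}.$$

(ii) *If $\nu>1$ and $b$ is bounded, then $v$ is in weak $L^{p(\nu)}$.*

**PROOF.** For $s>0$ let
$$\varphi_s(\xi)=s^{r-1}\varphi(\xi/s)=\xi\min(\xi,s)^{r-2},\qquad \psi_s(\xi)=s^{r/2}\psi(\xi/s).$$
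Multiply the hypothesis by $\min(|v|,s)^{r-2}$ and integrate. By (H.1), and Lemma 2 applied to $v/s$,
$$\int_0^T\Bigl(\lambda|v|\varphi_s(|v|)-N\mu_r^2\,\psi_s(|v|)^2\Bigr)dt\le\int_0^Tb\,\varphi_s(|v|)\,dt. \tag{2}$$

(i) The integral $I_s=\int|v|\varphi_s(|v|)\,dt$ is finite. We have $\psi_s(\xi)^2\le\xi\varphi_s(\xi)$. Since $\varphi_s(\xi)\le\xi^{r-1}$, we also have $\varphi_s(\xi)^{r/(r-1)}\le\xi\varphi_s(\xi)$. Thus (2) and Hölder's inequality give
$$(\lambda-N\mu_r^2)I_s\le\|b\|_r\,I_s^{(r-1)/r}.$$
As $s\to\infty$, $I_s$ increases to $\|v\|_r^r$, and the estimate follows.

(ii) Take $r=p=p(\nu)$, so that $N\mu_p^2=\lambda$. The integrand on the left of (2) vanishes where $|v|\le s$. Where $z=|v|/s\ge1$, it equals
$$\lambda s^p\bigl(z^2-(2\sqrt z-1)^2\bigr)=\lambda s^p(\sqrt z-1)^2(z+2\sqrt z-1).$$
This is non-negative, and it is at least $7\lambda s^p$ for $z\ge4$. Hence
$$7\lambda s^p\,\bigl|\{|v|\ge4s\}\bigr|\le\|b\|_\infty\int_0^T|v|^{p-1}dt .$$
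The last integral is finite: if $p\le3$ because $v\in L^2_n$, and if $p>3$ by (i). ∎

**COROLLARY 1.** *For $y\in L^2_n$, let $x(y)$ minimize $(x,Mx)+(x,y)$ over $x\ge0$. If $r>2$, $\nu\mu_r^2<1$ and $y-y'\in L^r_n$, then*
$$\|x(y)-x(y')\|_r\le\frac{\|y-y'\|_r}{2(\lambda-N\mu_r^2)}.$$

**PROOF.** The minimizer $x=x(y)$ satisfies $y+2Mx\ge0$ and $x\cdot(y+2Mx)=0$ a.e., and likewise for $y'$. So $v=x(y)-x(y')$ satisfies $v\cdot(y-y'+2Mv)\le0$ a.e. Apply Theorem 1 (i) with $b=|y-y'|/2$. ∎

We show in § 4 that this constant is best possible.

## § 3. Continuous quadratic programs with a nonlocal term

Let $B(t)=(b_{ij}(t))$ and $K(t,s)$ be $n\times m$ matrices, $c(t)$ an $n$ vector and $a(t)$ an $m$ vector, all bounded and measurable. Put
$$Ax(t)=x(t)B(t)-\int_t^Tx(s)K(s,t)\,ds,\qquad A^*w=Bw-\mathcal Kw,$$
where $\mathcal Kw(t)=\int_0^tK(t,s)w(s)\,ds$. The primal and dual programs are:

$$\text{Minimize } f(x)=(x,Mx)+(x,c)\quad\text{subject to } x\in L^2_n,\ x\ge0,\ Ax\ge a;$$

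$$\text{Maximize } g(u,w)=(a,w)-(u,Mu)\quad\text{subject to } u\in L^2_n,\ w\in L^2_m,\ w\ge0,\ c+2Mu-A^*w\ge0 .$$

By the *bounded programs* we mean the same programs with $x$, $u$ and $w$ required to be bounded. For $H=0$ they are those of [13], § 3, whose two conditions we keep:

**(N.1)** *$c\ge0$ and $K\ge0$.*

**(N.2)** *For some $\beta>0$, each entry of $B(t)$ is either $0$ or at least $\beta$, and no column of $B(t)$ is zero.*

For feasible $x$ and $(u,w)$ we have the weak duality identity
$$f(x)-g(u,w)=(x-u,M(x-u))+(x,c+2Mu-A^*w)+(w,Ax-a), \tag{3}$$
in which all three terms on the right are non-negative.

**THEOREM 2.** *Assume* (H.1), (H.2), (N.1) *and* (N.2). *The primal program has a unique solution $x_0$, and $f(x_0)$ is also the value of the bounded primal program. The dual program has a solution, its value is $f(x_0)$, and each of its solutions has the form $(x_0,w_0)$. For every such solution:*

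(i) *if $\nu<1$, then $x_0$ and $w_0$ are bounded;*

(ii) *if $\nu=1$, then $x_0$ and $w_0$ are in $L^r$ for all $r<\infty$;*

(iii) *if $\nu>1$, then $x_0$ and $w_0$ are in weak $L^{p(\nu)}$.*

**PROOF.** *Existence.* For $y\in L^2_m$ let $V(y)=\inf\{f(x);\ x\ge0,\ Ax\ge y\}$. Let $k_0$ bound the column sums of $K$, and let $\rho\ge0$ solve the Volterra equation
$$\beta\rho(t)=|y(t)|+k_0\int_t^T\rho(s)\,ds .$$
Then $\|\rho\|_2\le C\|y\|_2$, and $x=(\rho,\dots,\rho)$ satisfies $Ax\ge y$ by (N.2). Thus $0\le V(y)\le C(1+\|y\|_2^2)$.

In particular the primal program is feasible. Since $f$ is continuous and strongly convex, there is a unique solution $x_0$.

The convex function $V$ is locally bounded, so it has a subgradient $w_0\in L^2_m$ at $a$. For all $x\ge0$ and $z\ge0$,
$$f(x)\ge V(Ax-z)\ge f(x_0)+(w_0,Ax-z-a).$$
Taking $x=x_0$ gives $w_0\ge0$ and $(w_0,Ax_0-a)=0$. Taking $z=0$ then shows that $x_0$ minimizes $f(x)-(A^*w_0,x)$ over $x\ge0$. Hence $c+2Mx_0-A^*w_0$ is non-negative and orthogonal to $x_0$. By (3), $(x_0,w_0)$ solves the dual program with value $f(x_0)$, and every dual solution has $u=x_0$.

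*Truncation.* The function $y_0(t)=a(t)+\int_t^Tx_0(s)K(s,t)\,ds$ is bounded. Choose $\ell>0$ so that its coordinates are at most $\beta\ell$. Let $x^{(k)}$ be the coordinatewise minimum of $x_0$ and $k$.

We claim that every $x$ with $x^{(\ell)}\le x\le x_0$ is feasible. Fix $t$ and $j$. If $b_{ij}(t)>0$ and $x_{0,i}(t)>\ell$ for some $i$, then $(xB)_j\ge\beta\ell$ at $t$. Otherwise $(xB)_j=(x_0B)_j$ at $t$. In both cases $(xB)_j\ge y_{0,j}$. Since $K\ge0$ and $x\le x_0$, the claim follows.

In particular $x^{(k)}$ is feasible for $k\ge\ell$, and $f(x^{(k)})\to f(x_0)$. This gives the value of the bounded primal program.

*Integrability of $x_0$.* Put $v=x_0-x^{(\ell)}$. By the claim, $x_0-\varepsilon1_Fv$ is feasible for every measurable $F$ and $0\le\varepsilon\le1$. Differentiating $f$ at $\varepsilon=0$, we obtain $v\cdot(c+2Mx_0)\le0$ a.e. Therefore
$$v\cdot Mv\le b|v|,\qquad b=\bigl|\tfrac12c+Mx^{(\ell)}\bigr|\in L^\infty .$$
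Theorem 1 now gives (ii) and (iii) for $x_0$. If $\nu<1$, it gives $\|v\|_r\le T^{1/r}\|b\|_\infty/(\lambda-N)$ for all $r>2$, and we let $r\to\infty$.

*Integrability of $w_0$.* For any dual solution, $\mathcal Kw_0$ is bounded and $Bw_0\le c+2Mx_0+\mathcal Kw_0$. By (N.2), $|w_0|\le C(1+|Mx_0|)$ a.e. The operator $M$ is bounded on $L^2_n$ and on $L^\infty_n$. By real interpolation it is also bounded on $L^r$ and on weak $L^r$ for $2<r<\infty$. So $w_0$ inherits the stated properties. ∎

For $\nu=1$ the solutions may be unbounded, but the values of the bounded programs still agree.

**THEOREM 3.** *Under the assumptions of Theorem 2, if $\nu\le1$, then the bounded dual program has the value $f(x_0)$.*

**PROOF.** Let $\mathbf 1=(1,\dots,1)$. Fix $\delta>0$, and put $z=Mx_0+2\delta\mathbf 1$ and $u^*=M^{-1}z$. Let $u_k$ minimize the continuous, strongly convex functional
$$J_k(u)=(u,Mu)-2\int_0^T\min(z\cdot u,\delta k)\,dt$$
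over $\|u\|_\infty\le k$.

We have $J_k\ge J$, where $J(u)=(u,Mu)-2(z,u)$. If $\pi_k$ is the radial projection onto the ball $|\xi|\le k$, then $J_k(\pi_ku^*)\to J(u^*)$ by dominated convergence. Since $J(u)-J(u^*)\ge\lambda\|u-u^*\|_2^2$, it follows that $u_k\to u^*$ in $L^2_n$.

By the first-order condition, for a.e. $t$ the vector $u_k(t)$ minimizes
$$\xi\mapsto\xi\cdot Mu_k(t)-\min(z(t)\cdot\xi,\delta k)$$
over $|\xi|\le k$. Thus, at $t$,
$$Mu_k=\theta z-\kappa\,u_k/k$$
for some $\theta\in[0,1]$ and $\kappa\ge0$. Here $\theta=1$ if $z\cdot u_k<\delta k$, $\theta=0$ if $z\cdot u_k>\delta k$, and $\kappa=0$ if $|u_k|<k$. Where $|u_k|=k$, the assumption $N\le\lambda$ gives
$$0\le(\lambda-N)k^2\le u_k\cdot Mu_k\le\theta\delta k-\kappa k .$$
So $\kappa\le\theta\delta$ a.e., and consequently
$$Mu_k\ge\theta\,(Mx_0+\delta\mathbf 1). \tag{4}$$

Let $G_k=\{z\cdot u_k<\delta k,\ |w_0|\le k\}$ and $w_k=1_{G_k}w_0$. By Chebyshev's inequality the measure of the complement of $G_k$ tends to $0$, so $w_k\to w_0$ in $L^2_m$. For large $k$ we thus have $\mathcal K(w_0-w_k)\le2\delta\mathbf 1$, whence
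$$c+2(Mx_0+\delta\mathbf 1)+\mathcal Kw_k\ge Bw_0 .$$
Also $c+\mathcal Kw_k\ge0$ by (N.1). Combine these two inequalities with weights $\theta$ and $1-\theta$, and use (4). Since $\theta=1$ on $G_k$, we obtain
$$c+2Mu_k+\mathcal Kw_k\ge\theta Bw_0\ge Bw_k .$$

Hence $(u_k,w_k)$ is bounded and dual feasible, and $g(u_k,w_k)\to(a,w_0)-(u^*,Mu^*)$. As $\delta\to0$, $u^*\to x_0$, and this limit tends to $g(x_0,w_0)=f(x_0)$. The opposite inequality follows from (3). ∎

## § 4. Examples showing that the bounds are exact

Let $n=T=1$, $N>0$ and $r>2$. Choose $\tau\in(0,1)$ at which the maximum defining $\mu_r$ is attained, and put
$$q=\tau^{2r},\qquad\sigma=\tau^{r-2},\qquad\alpha=\frac{N}{2+\tau^r+\tau^{-r}},\qquad E_j=(q^{j+1},q^j]\quad(j\ge0).$$
Then
$$\alpha\,(\sigma+\sigma^{-1}-2)=N\Bigl(\frac{\tau-\tau^{r-1}}{1+\tau^r}\Bigr)^2=N\mu_r^2. \tag{5}$$

The operator $Ux(t)=\tau^rx(qt)$ is a contraction on $L^2[0,1]$. Its adjoint is $U^*x(t)=\tau^{-r}x(t/q)$ for $t\le q$, and $U^*x(t)=0$ for $t>q$. Hence
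$$H=\alpha\,(2I-U-U^*) \tag{6}$$
is symmetric and positive semidefinite, and it satisfies (H.2) with the given $N$.

**THEOREM 4.** *Let $\nu>1$ and $p=p(\nu)$. Take $D=1$, and let $H$ be given by* (6) *with $N=\nu$ and $r=p$. Consider the program*
$$\text{Minimize }\int_0^1\Bigl((1+2\alpha)\,x(t)^2-2\alpha\tau^p\,x(t)x(qt)\Bigr)dt\quad\text{subject to }x(t)\ge1,$$
*that is, the program of § 3 with $n=m=1$, $B=a=1$ and $K=c=0$.*

(i) *Its solution satisfies $x_0(t)\ge\tau^2t^{-1/p}$, so that $x_0\notin L^p$. Its value is $\alpha(1-q)/\sigma>0$.*

(ii) *The only dual feasible pair with $u\in L^p$ is $(0,0)$. In particular, the bounded dual program has the value $0$.*

**PROOF.** Since $\nu\mu_p^2=1$, (5) becomes $1+2\alpha=\alpha(\sigma+\sigma^{-1})$. Hence
$$M=\alpha\bigl((\sigma+\sigma^{-1})I-U-U^*\bigr).$$

(i) Let $x_0=\tau^{-2j}$ on $E_j$. Then $x_0\ge1$, and $x_0\in L^2$ because $q\tau^{-4}=\sigma^2<1$. We have $Ux_0=\sigma x_0$ on $(0,1]$ and $U^*x_0=\sigma^{-1}x_0$ on $(0,q]$. Thus
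$$Mx_0=(\alpha/\sigma)\,1_{E_0}.$$
Since $x_0=1$ on $E_0$, every feasible $x$ satisfies
$$f(x)-f(x_0)\ge2(Mx_0,x-x_0)\ge0 .$$
So $x_0$ is the solution, and $f(x_0)=\alpha(1-q)/\sigma$. The lower bound for $x_0$ follows from $q^{-1/p}=\tau^{-2}$.

(ii) Dual feasibility means $0\le w\le2Mu$. Let $\xi_j$ be the mean of $u$ over $E_j$, and put $\eta_j=\tau^{pj}\xi_j$, with $\eta_{-1}=0$. The $\eta_j$ are bounded because $u\in L^2$. The mean of $Mu$ over $E_j$ is
$$\alpha\tau^{-pj}\bigl((\sigma+\sigma^{-1})\eta_j-\eta_{j+1}-\eta_{j-1}\bigr)\ge0. \tag{7}$$
For $d_j=\eta_j-\sigma\eta_{j-1}$, this says that $d_j\ge\sigma d_{j+1}$. Hence $d_j\ge\sigma^kd_{j+k}$ for all $k$, and so $d_j\ge0$. In other words,
$$\xi_0\ge0,\qquad\xi_j\ge\tau^{-2}\xi_{j-1}\quad(j\ge1).$$
The sequence $q^j\xi_j^p$ is therefore non-negative and non-decreasing. If $u\in L^p$, it is also summable, by Jensen's inequality. So all $\xi_j$ vanish.

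By (7), the non-negative function $Mu$ then has mean zero on every $E_j$. Thus $Mu=0$, and $u=w=0$. ∎

**REMARK.** For $\nu=8$ we have $p=4$, $\tau^2=2-\sqrt3$ and $\alpha=1/2$. The objective becomes $\int_0^1\bigl(2x(t)^2-\tau^4x(t)x(\tau^8t)\bigr)dt$.

**REMARK.** The constants in Theorem 1 (i) and Corollary 1 are best possible for all $\lambda$, $N$ and $r$ with $0<N\mu_r^2<\lambda$. Take $D=\lambda$, the operator (6), and $x_k=t^{-1/r}1_{(q^k,1]}$. By (5), the function
$$Mx_k-(\lambda-N\mu_r^2)x_k$$
vanishes outside $E_0\cup E_{k-1}\cup E_k$, and its $L^r$ norm is bounded independently of $k$. On the other hand, $\|x_k\|_r^r=k\log(1/q)$. Hence $\|Mx_k\|_r/\|x_k\|_r\to\lambda-N\mu_r^2$. Now take $v=x_k$ and $b=|Mx_k|$ in the theorem, and $y=-2Mx_k$ and $y'=0$ in the corollary.

**THEOREM 5.** *There is a program satisfying* (H.1), (H.2), (N.1) *and* (N.2), *with $\lambda=N=1$ and $n=m=2$, whose solution $x_0$ is unbounded. Neither of the corresponding bounded programs has a solution.*

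**PROOF.** For $j\ge0$ put $\delta_j=2^{-j-1}$ and $\varepsilon_j=1/(j+1)$. Put $k_0=0$, and $k_j=(1-\delta_j)/(1+\delta_j)$ for $j\ge1$. Let $F_0,F_1,\dots$ be consecutive intervals of lengths $l_0=1$ and $l_j=\delta_{j-1}\delta_jl_{j-1}$, and let $T=\sum l_j$.

Take $B=I$, $K=0$, $c=0$ and $a=(0,1)$. Write $\xi_j$ for the mean of the first coordinate $x_1$ over $F_j$. Define $D$ and $H$ by
$$x\cdot D(t)x=|x|^2+(\varepsilon_jx_1-x_2)^2\quad(t\in F_j),\qquad (x,Hx)=\sum_{j\ge1}\frac{k_jl_j}{\delta_j}\,(\xi_{j-1}-\delta_j\xi_j)^2 .$$
Then (H.1) holds with $\lambda=1$, and $0\le(x,Hx)\le2\|x\|_2^2$. The second coordinate of $Hx$ is zero. On $F_j$ its first coordinate is
$$-k_j(\xi_{j-1}-\delta_j\xi_j)+k_{j+1}\delta_j(\xi_j-\delta_{j+1}\xi_{j+1}). \tag{8}$$
The absolute values of the coefficients in (8) add up to at most $(1-\delta_j)+\delta_j=1$. So (H.2) holds with $N=1$.

Increasing the first coordinate preserves feasibility, so the solution satisfies $(Mx_0)_1\ge0$. Suppose that $x_0$ is bounded, and let $\xi_j$ now refer to $x_0$. Average this inequality over $F_j$, using (8), $x_{0,2}\ge1$ and $1-k_j\le2\delta_j$. We obtain
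$$\xi_j-\xi_{j-1}\ge\varepsilon_j-C(\varepsilon_j^2+\delta_j)\qquad(j\ge1),$$
with $C$ independent of $j$. Summing gives $\xi_j\to\infty$, a contradiction.

By Theorems 2 and 3, a solution of either bounded program would also solve the corresponding program in $L^2$. It would therefore have $x=x_0$ or $u=x_0$, which is impossible. ∎

Theorems 2–5 give the exact extent to which a nonlocal term can be added.

**COROLLARY 2.** *Fix $\nu\ge0$, and consider all programs of § 3 that satisfy* (H.1), (H.2), (N.1) *and* (N.2) *with $N/\lambda=\nu$. The bounded primal and dual programs always have solutions and equal values if and only if $\nu<1$. They always have equal values if and only if $\nu\le1$. For $\nu>1$ and $r\ge2$, the solution $x_0$ always lies in $L^r$ if and only if $r<p(\nu)$.*

## References

[1] K. Astala: Area distortion of quasiconformal mappings, Acta Math., 173 (1994), 37–60.

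[2] E. Correa and A. de Pablo: Nonlocal operators of order near zero, arXiv:1710.03939.

[3] S. Demko, W. F. Moss and P. W. Smith: Decay rates for inverses of band matrices, Math. Comp., 43 (1984), 491–499.

[4] R. C. Grinold: Continuous programming, part two: nonlinear objectives, J. Math. Anal. Appl., 27 (1969), 639–655.

[5] K. Gröger: A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations, Math. Ann., 283 (1989), 679–687.

[6] M. Haase: Form inequalities for symmetric contraction semigroups, in Ordered Structures and Applications, Birkhäuser, 2016.

[7] M. A. Hanson: A continuous Leontief production model with quadratic objective function, Econometrica, 35 (1967), 530–536.

[8] J. Korvenpää, T. Kuusi and G. Palatucci: The obstacle problem for nonlinear integro-differential operators, arXiv:1604.04521.

[9] V. A. Liskevich and M. A. Perelmuter: Analyticity of submarkovian semigroups, Proc. Amer. Math. Soc., 123 (1995), 1097–1104.

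[10] M. Martín and J. Merí: A note on the numerical index of the $L_p$ space of dimension two, Linear Multilinear Algebra, 57 (2009), 201–204.

[11] N. G. Meyers: An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa (3), 17 (1963), 189–206.

[12] J. Moser: A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations, Comm. Pure Appl. Math., 13 (1960), 457–468.

[13] A. Murakami: Quadratic programmings in paired spaces (1972).

[14] S. Nowak: Higher integrability for nonlinear nonlocal equations with irregular kernel, arXiv:2008.05356.
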